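# Tight Bounds on the Price of Monotonicity for Nesterov-Todd Algorithms with a Common Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study feasible primal-dual algorithms for semidefinite programming which use Nesterov-Todd directions and the same step size in both spaces. We determine, up to constants, the factor by which monotonicity of the objective values can increase the number of iterations needed to halve the duality gap. For matrices of order $n\ge 7$ and starting points with $\lambda_{\min}(XS)\ge\delta\langle X,S\rangle/n$, where $0<\delta\le 1/2$, the worst factor is $\Theta(n\ln(1/\delta))$. In particular, it is unbounded for $7\times7$ matrices as $\delta\to0$. For every fixed infinity-norm neighborhood, we also construct problems and starting points in it from which $O(\ln(1/\epsilon))$ iterations reduce the gap by the factor $\epsilon$, while $\Omega(n)$ monotone iterations are needed to halve it. The lower bounds allow all nonnegative centering parameters and all positive step sizes that keep the iterates interior.

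**Key words:** Semidefinite Programming, Interior-Point Methods, Monotonicity of Objective Values, Lower Bounds, Potential Reduction

**AMS Subject Classification:** 90C22, 90C51, 90C60

## 1 Introduction

In each iteration, a primal-dual interior-point algorithm makes two decisions:

- how much centering to put into the search direction,
- how far to move along it.

Centering makes room for later steps, but it may worsen one of the objective values. For linear programming (LP), Anstreicher [2, 3] removed this effect from the primal steps of projective and potential-reduction algorithms. Mizuno, Todd and Tunçel [7] obtained polynomial primal-dual algorithms which are *strictly monotone*, meaning that every iteration improves both objective values.

Kojima and Tunçel [6] carried the latter result over to semidefinite programming (SDP). Their Theorem 3.1 gives strictly monotone Nesterov-Todd algorithms which start and remain in a fixed neighborhood of the central path. To reduce the duality gap by the factor $\epsilon$, these take $O(\sqrt n\ln(1/\epsilon))$ iterations in the narrow neighborhood, and $O(n\ln(1/\epsilon))$ iterations in the infinity-norm and wide neighborhoods. The corresponding algorithms without the monotonicity requirement have the same bounds.

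Equal upper bounds do not tell us what is lost on a given problem. This leads to the question: "On the same problem and from the same starting point, how much slower can the best monotone sequence of iterations be than the best unrestricted one?" We call the worst ratio, for the task of halving the gap, the *price of monotonicity*.

In this paper, we answer the question for Nesterov-Todd directions with a common primal and dual step size. Let $\mu:=\langle X,S\rangle/n$, and let $\delta$ be a lower bound on $\lambda_{\min}(XS)/\mu$ at the starting point.

- For every $n\ge7$ and all small $\delta$, there is a problem on which two iterations halve the gap, but $\Omega(n\ln(1/\delta))$ are needed if the dual objective value may never fall below its *initial* value (Theorem 3.1).
- For every fixed infinity-norm neighborhood and all large $n$, there is a problem which can be solved inside the neighborhood in $O(\ln(1/\epsilon))$ iterations, independently of $n$. From the same starting point, $\Omega(n)$ monotone iterations are needed to halve the gap (Theorem 3.2).
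- From any interior feasible point, $O(n\ln(1/\delta)+\sqrt n\ln(1/\epsilon))$ strictly monotone iterations suffice for $\epsilon\le 1/2$, if no neighborhood is imposed and neither objective function is constant (Theorem 4.1).

So the price is $\Theta(n\ln(1/\delta))$ for $\delta$ bounded away from 1 (Theorem 4.2). In particular, no choice of centering parameters and step sizes improves the order $n$ in the two wider bounds of [6] at $\epsilon=1/2$. On our examples, monotonicity accounts for this entire factor.

Lower bounds for primal-dual algorithms have been studied mostly for LP. Todd and Ye [14], extending work of Todd, showed that long-step algorithms may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [4], and Allamigeon, Benchimol, Gaubert and Joswig [1], constructed central paths with many turns. These bounds do not distinguish monotone algorithms from others.

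Our examples repeat constraints many times, as in [4]. They also use the curved boundary of the cone of $2\times2$ positive semidefinite matrices, which underlies the counterexamples of Muramatsu and Vanderbei [9] for affine-scaling algorithms. Our upper bound adapts the potential-reduction analysis of Kojima, Mizuno and Yoshise [5], extended to SDP by Nesterov and Todd [10], to the critical centering parameter of [6, 7].

Section 2 contains the notation and a way of building problems whose iterations can be written down explicitly. We prove the lower bounds in Section 3 and the matching upper bound in Section 4.

## 2 Notation, Definitions and Basic Results

Let $\Sigma^n$ be the space of real symmetric matrices of order $n$, with the trace inner product and the Frobenius norm $\|\cdot\|$. For a surjective linear map $\mathcal A:\Sigma^n\to R^m$, consider

$$
\begin{aligned}
(P)&\quad \min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\\
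(D)&\quad \max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\}.
\end{aligned}
$$

We write $\mathcal F_0$ for the set of feasible pairs $(X,S)$ with $X,S\succ0$. As in [6], we assume that a point of $\mathcal F_0$ is given and that neither objective function is constant on its feasible region. The duality gap is $\langle X,S\rangle=n\mu$. The *dual error* is the optimal value minus $b^Ty$. For $\beta\in(0,1)$, the wide and infinity-norm neighborhoods are

$$
\begin{aligned}
\mathcal N_\infty^-(\beta)&:=\{(X,S)\in\mathcal F_0:\ \lambda_{\min}(XS)\ge(1-\beta)\mu\},\\
\mathcal N_\infty(\beta)&:=\{(X,S)\in\mathcal F_0:\ |\lambda_j(XS)-\mu|\le\beta\mu\ \text{ for all } j\}.
\end{aligned}
$$

Given $(X,S)\in\mathcal F_0$, let $G\succ0$ satisfy $GSG=X$, and put

$$T(Y):=G^{1/2}YG^{1/2},\qquad W:=T(S)/\sqrt\mu=T^{-1}(X)/\sqrt\mu,\qquad Z:=W^{-1}.$$

Then $\|W\|^2=\langle W,Z\rangle=n$. For $Y\in\Sigma^n$, let $Y_p$ be its orthogonal projection onto the null space of $\mathcal A\circ T$, and let $Y_q:=Y-Y_p$. The Nesterov-Todd direction with centering parameter $\gamma$ is

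$$d_x=\sqrt\mu\,T(\gamma Z_p-W_p),\qquad d_s=\sqrt\mu\,T^{-1}(\gamma Z_q-W_q).\tag{1}$$

We call $\nu:=\gamma\mu$ the *target*. By [12], the pair (1) is the unique $(d_x,d_s)$ with $d_x$ in the null space of $\mathcal A$ and $d_s$ in the range of $\mathcal A^*$ such that

$$H(d_xS+Xd_s+XS-\nu I)H^{-1}\ \text{ is skew-symmetric},\tag{2}$$

where $H=G^{-1/2}$. Other nonsingular matrices $H$ give the Monteiro-Zhang family of directions [8].

**Definition 2.1** *An* iteration *replaces $(X,S)\in\mathcal F_0$ by $(X+\alpha d_x,S+\alpha d_s)\in\mathcal F_0$, for some $\gamma\ge0$ and $\alpha>0$.*

No neighborhood is imposed, and the parameters may be chosen with full knowledge of the problem. A superscript $+$ marks values after an iteration. From Equations (10), (11) and Lemma 2.3(a) of [6], we have

$$\langle C,d_x\rangle=\mu\left(\gamma\langle W_p,Z_p\rangle-\|W_p\|^2\right),\qquad b^Td_y=\mu\left(\|W_q\|^2-\gamma\langle W_q,Z_q\rangle\right),\tag{3}$$

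$$\mu^+=(1-\alpha)\mu+\alpha\nu.\tag{4}$$

Our assumption on the objective functions means that $W_p\ne0$ and $W_q\ne0$. Hence an iteration is strictly monotone exactly when $\gamma<\bar\gamma$, where

$$\frac1{\bar\gamma}:=\max\left\{\frac{\langle W_p,Z_p\rangle}{\|W_p\|^2},\ \frac{\langle W_q,Z_q\rangle}{\|W_q\|^2}\right\}\ge1.\tag{5}$$

The inequality holds because the numerators add up to $n$, and so do the denominators.

For a sequence of iterations with step sizes $\alpha_0,\alpha_1,\dots$, we put $A_k:=\sum_{j<k}\alpha_j$.

**Lemma 2.1** *If positive numbers $x_k$ satisfy $x_{k+1}\ge(1-\alpha_k)x_k$, then $x_k\ge(1-A_k)x_0$. In particular, if $k$ iterations halve the gap, then $A_k\ge1/2$.*

**Proof.** The first claim is trivial if $A_k\ge1$. Otherwise, $x_k/x_0\ge\prod_{j<k}(1-\alpha_j)\ge1-A_k$. The second claim follows from (4). □

The next lemma reduces the iterations on suitable problems to a few scalar equations.

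**Lemma 2.2** *Let $X(\cdot),S(\cdot):R^d\to\Sigma^n$ be affine maps such that, for all $\pi,\pi'$,*

*(a) $\langle X(\pi),S(\pi')\rangle=\varphi_P(\pi)+\varphi_D(\pi')$, where $\varphi_P,\varphi_D$ are nonconstant affine functions;*

*(b) $X(\pi)S(\pi)$ is diagonal, with entries $w_1(\pi),\dots,w_n(\pi)$.*

*Then there is a pair $(P),(D)$ whose linear equations are satisfied by every $X(\pi)$ and $S(\pi)$, with objective values $\varphi_P(\pi)$ and $-\varphi_D(\pi)$ up to an additive constant. If $X(\pi),S(\pi)\succ0$ and $\dot\pi$ solves*

$$\nabla w_i(\pi)^T\dot\pi=\nu-w_i(\pi)\qquad(i=1,\dots,n),\tag{6}$$

*then the iteration with target $\nu$ and step size $\alpha$ leads to $(X(\pi+\alpha\dot\pi),S(\pi+\alpha\dot\pi))$.*

**Proof.** Let $\mathcal L$ be the range of the linear part of $X(\cdot)$. Choose a surjective $\mathcal A$ with null space $\mathcal L$, and set $b:=\mathcal A(X(0))$ and $C:=S(0)$. By (a), $S(\pi)-C$ is orthogonal to $\mathcal L$, so it lies in the range of $\mathcal A^*$. The primal objective value is $\varphi_P(\pi)+\varphi_D(0)$. The dual objective value is $\langle X(0),C-S(\pi)\rangle=\varphi_D(0)-\varphi_D(\pi)$.

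Let $d_x\in\mathcal L$ and $d_s\in\mathcal L^\perp$ be the derivatives of $X(\cdot)$ and $S(\cdot)$ along $\dot\pi$. Differentiating (b) and using (6), we obtain $d_xS+Xd_s=\nu I-XS$. Thus (2) holds. □

**Remark 2.1** *In this proof, the matrix in (2) is zero for every $H$. Therefore, the lower bounds below also hold for all Monteiro-Zhang directions, with $H$ changing freely between iterations, provided that each linear system has a unique solution.*

Our examples are block diagonal. Besides scalar blocks, they use

$$P(a,\xi):=\begin{pmatrix}1&a\\a&\xi\end{pmatrix},\qquad Q(a,\xi):=\begin{pmatrix}\xi&-a\\-a&1\end{pmatrix}.$$

Both matrices are positive definite exactly when $\xi>a^2$, and

$$P(a,\xi)Q(a,\xi)=(\xi-a^2)I,\qquad \langle P(a,\xi),Q(a',\xi')\rangle=\xi+\xi'-2aa'.\tag{7}$$

## 3 Lower Bounds on the Iterations of Monotone Algorithms

Both examples combine two parts. The first is a group of scalar blocks in which centering worsens the dual objective value, so that a monotone algorithm must use small targets. The second is a single $2\times2$ block. Small targets move it rapidly along the curved boundary of the cone, and this forces short steps. One particular larger target causes no such motion.

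We begin with starting points far from the central path. Let $N\ge1$ and $n\ge4N+3$. For $\pi=(u,v,z,\xi,h)$, define $X(\pi)$ and $S(\pi)$ by the following blocks.

| Copies | Block of $X$ | Block of $S$ | Eigenvalue of $XS$ |
|---|---|---|---|
| $N$ | $u$ | $v$ | $uv$ |
| $N$ | $1-u$ | $1+v$ | $(1-u)(1+v)$ |
| $2N$ | $z$ | $z$ | $z^2$ |
| $1$ | $P(\sqrt Nz,\xi)$ | $Q(\sqrt Nz,\xi)$ | $g:=\xi-Nz^2$ |
| $n-4N-2$ | $h$ | $1$ | $h$ |

By (7), the terms in $zz'$ cancel in $\langle X(\pi),S(\pi')\rangle$. So Lemma 2.2 applies, with

$$\varphi_P=N(1-u)+\xi+(n-4N-2)h,\qquad \varphi_D=Nv+\xi=N(v+z^2)+g.$$

At $\pi=(1,0,0,0,0)$, both matrices are positive semidefinite and $\varphi_P=\varphi_D=0$. Hence $\varphi_D$ is the dual error.

The system (6) is solvable at every interior point, since $u+v>0$ and $z>0$. Writing $\Delta$ for the change in one iteration, we obtain

$$v\,\Delta u+u\,\Delta v=\alpha(\nu-uv),\tag{8}$$

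$$\Delta u-\Delta v=\alpha(1-u+v)-2\alpha\nu,\tag{9}$$

$$2z\,\Delta z=\alpha(\nu-z^2),\tag{10}$$

$$\Delta g=\alpha(\nu-g)-N(\Delta z)^2,\qquad \Delta h=\alpha(\nu-h).\tag{11}$$

Here, (9) comes from adding the equations for the first two rows of the table.

Fix $0<r<1/216$ and $0<\epsilon\le1/2$. The starting point is given by

$$u_0=v_0=r,\qquad z_0=1/\sqrt2,\qquad g_0=r^2,\qquad h_0=\frac{n/(2\epsilon)-2N-2r^2}{n-4N-2}\ge1.$$

It satisfies $\mu_0=1/(2\epsilon)$ and $\lambda_{\min}(XS)=r^2$.

**Lemma 3.1** *Two iterations with $\gamma\in(0,1)$ and $\alpha\in(0,1]$ lead from this point to the point of the central path with $\mu=\epsilon\mu_0$.*

**Proof.** We use $\nu=1/2$ twice. By (9) and (10), the relations $u=v$ and $z^2=1/2$ are preserved.

First take $\alpha=2r/(r+1/\sqrt2)<1$. By (8), $\Delta u=\alpha(1/2-r^2)/(2r)=1/\sqrt2-r$. Hence $u=v=1/\sqrt2$, and the first three eigenvalues in the table equal $1/2$. By (11), $g$ and $h$ stay positive. By (4), $\mu$ stays above $1/2$.

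Then take $\alpha=1$. This leaves $u,v,z$ unchanged and gives $g=h=1/2$. Thus $XS=I/2$. □

Now fix $\eta$ with $r\le\eta<1/216$. Consider any sequence of iterations from the same starting point such that

$$\varphi_D(\pi_k)\le(1+\eta)\varphi_D(\pi_0)\quad\text{for all }k.\tag{12}$$

Every monotone sequence has this property. We measure the accumulated step size and the accumulated centering by

$$t_k:=4\eta+A_k,\qquad \sigma_k:=r^2+\sum_{j<k}\alpha_j\nu_j.$$

**Lemma 3.2** *If (12) holds, $k\ge1$ and $t_{k-1}\le1/27$, then $\sigma_k\le3t_{k-1}t_k$.*

**Proof.** By (9) and (10), Lemma 2.1 applies to the positive sequences $1-u_j+v_j$ and $z_j^2$. Thus, for all $j$,

$$u_j-v_j\le A_j,\qquad z_j^2\ge(1-A_j)/2.\tag{13}$$

Condition (12) gives $v_j+z_j^2\le(1+\eta)(\tfrac12+r+r^2)\le\tfrac12+2\eta$. Together with (13), this yields

$$v_j\le t_j/2,\qquad u_j\le3t_j/2.\tag{14}$$

For $j\le k-1$, we rewrite (8) and use (14):

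$$
\begin{aligned}
\alpha_j\nu_j&=v_ju_{j+1}+u_jv_{j+1}+(\alpha_j-2)u_jv_j\\
&\le\tfrac32t_jt_{j+1}+\tfrac34\alpha_jt_j^2\ \le\ \tfrac74t_jt_{j+1}.
\end{aligned}\tag{15}
$$

Put $t:=t_{k-1}$. For $j<k-1$, (15) gives $\alpha_j\nu_j\le1/400$, and (14) gives $0<1-u_j+v_j\le55/54$. Therefore, by (9),

$$
\begin{aligned}
-\Delta u_j\Delta v_j&\le\tfrac14(\Delta u_j-\Delta v_j)^2\\
&\le\tfrac14\alpha_j^2(1-u_j+v_j)^2+(\alpha_j\nu_j)^2\ \le\ \tfrac3{10}\alpha_j^2+\tfrac1{400}\alpha_j\nu_j.
\end{aligned}
$$

Equation (8) also says that $\Delta(uv)=\alpha\nu-\alpha uv+\Delta u\Delta v$. Summing over $j<k-1$, we find

$$
\begin{aligned}
\sigma_{k-1}&=u_{k-1}v_{k-1}+\sum_{j<k-1}\left(\alpha_ju_jv_j-\Delta u_j\Delta v_j\right)\\
&\le\tfrac34t^2(1+t)+\tfrac3{10}t^2+\tfrac1{400}\sigma_{k-1}.
\end{aligned}
$$

Hence $\sigma_{k-1}\le\frac54t^2$. Adding (15) for $j=k-1$ completes the proof. □

**Lemma 3.3** *Suppose that (12) holds, $i<k$, $t_{k-1}\le1/27$ and $t_{k-1}<2t_i\le t_k$. Then*

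$$k-i\ge\frac N{432}\ln\frac{t_k}{t_i}.$$

**Proof.** Since all $g_j$ are positive, summing (11) gives

$$N\sum_{j<k}(\Delta z_j)^2\le\sigma_k.$$

For $j<k$, (13) gives $z_j\ge2/3$. So (10) implies

$$\alpha_j=\frac{\alpha_j\nu_j}{z_j^2}-\frac{2\Delta z_j}{z_j}\le\tfrac94\alpha_j\nu_j+3|\Delta z_j|.$$

We sum over $i\le j<k$, and apply the Cauchy-Schwarz inequality and Lemma 3.2:

$$\frac{t_k}2\le t_k-t_i\le\frac94\sigma_k+3\sqrt{\frac{(k-i)\sigma_k}N}\le\frac{t_k}4+\sqrt{\frac{27(k-i)t_{k-1}t_k}N}.$$

It follows that

$$k-i\ge\frac N{432}\cdot\frac{t_k}{t_{k-1}}\ge\frac N{432}\cdot\frac{t_k}{2t_i}.$$

Finally, $x/2\ge\ln x$ for all $x>0$. □

**Theorem 3.1** *Let $N\ge1$, $n\ge4N+3$, $0<\epsilon\le1/2$ and $0<r\le\eta<1/216$. There are an SDP problem of order $n$ and a starting point in $\mathcal F_0$ with $\lambda_{\min}(XS)=2\epsilon r^2\mu$ such that*

*(a) two iterations reach the central path and reduce the gap by the factor $\epsilon$;*

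*(b) every sequence of iterations which halves the gap, and in which the dual error never exceeds $1+\eta$ times its initial value, has length at least*

$$\frac N{432}\ln\frac1{216\,\eta}.$$

**Proof.** Part (a) is Lemma 3.1. For (b), Lemma 2.1 shows that the sequence has a first index $K$ with $t_K>1/27$. Put $i_0:=0$. As long as there is an index $k\le K$ with $t_k\ge2t_{i_l}$, let $i_{l+1}$ be the first such index. The last index $i_s$ obtained in this way satisfies $t_{i_s}>t_K/2>1/54$. Lemma 3.3 applies to each pair $i_l,i_{l+1}$. Adding the resulting inequalities, we get

$$K\ge i_s\ge\frac N{432}\ln\frac{t_{i_s}}{t_0}\ge\frac N{432}\ln\frac1{216\,\eta}.\qquad\square$$

Our second example starts in a prescribed infinity-norm neighborhood. Its scalar blocks are arranged so that one full step makes certain variables coincide. From then on, the critical $2\times2$ block stays diagonal.

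Let $L\ge68$ be an integer and put $\tau:=1/L$ and $n_0:=2L^4+17$. For $n\ge n_0$, let

$$N:=\left\lfloor\frac{n-3}{n_0-3}\right\rfloor\ge\frac n{2n_0}.$$

Put $\kappa:=(0,0,1,1)^T$, and extend $f_0:=(\sqrt2,-\sqrt2,-1,1)^T/\sqrt6$ to an orthonormal basis $f_0,f_1,f_2,f_3$ of $R^4$. The parameters are now $u$, $v$, $z\in R^4$, $\xi_0,\dots,\xi_3$ and $h$. For the rest of this section, subscripts on $z$, $\xi$ and $g$ denote components.

| Copies | Block of $X$ | Block of $S$ | Eigenvalue of $XS$ |
|---|---|---|---|
| $L^4N$ for each sign | $u\pm\tau^2$ | $1\pm v$ | $(u\pm\tau^2)(1\pm v)$ |
| $N$ for each sign and $i=1,\dots,4$ | $z_i\pm\kappa_i$ | $z_i\mp\kappa_i$ | $z_i^2-\kappa_i^2$ |
| $1$ | $P(\sqrt Nf_0^Tz,\xi_0)$ | $Q(\sqrt Nf_0^Tz,\xi_0)$ | $g_0:=\xi_0-N(f_0^Tz)^2$ |
| $N$ for each $i=1,2,3$ | $P(f_i^Tz,\xi_i)$ | $Q(f_i^Tz,\xi_i)$ | $g_i:=\xi_i-(f_i^Tz)^2$ |
| $n-(n_0-3)N-2$ | $h$ | $1$ | $h$ |

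Since the basis is orthonormal, the terms bilinear in $z$ and $z'$ cancel in $\langle X(\pi),S(\pi')\rangle$. The terms in $uv'$ cancel between the two signs. So Lemma 2.2 applies, and we may take

$$\varphi_D=2L^2Nv+\xi_0+N\sum_{i=1}^3\xi_i=2L^2Nv+g_0+N\sum_{i=1}^3g_i+Nz^Tz.$$

At an interior point, $u>\tau^2$, $|v|<1$ and $z_i>0$. Solving (6) there, we obtain

$$\dot v=-\frac{\nu v+\tau^2(1-v^2)}{u-\tau^2v},\qquad \dot u=\nu-u-\tau^2v-\tau^2\dot v,\qquad \dot z_i=\frac{\nu+\kappa_i^2-z_i^2}{2z_i},\tag{16}$$

$$
\begin{aligned}
\Delta g_0&=\alpha(\nu-g_0)-N\alpha^2(f_0^T\dot z)^2,\\
\Delta g_i&=\alpha(\nu-g_i)-\alpha^2(f_i^T\dot z)^2\quad(i=1,2,3),\\
\Delta h&=\alpha(\nu-h).
\end{aligned}\tag{17}
$$

With $\chi:=1+\tau$, the starting point is

$$u=1+\tau^3,\quad v=-\tau,\quad z=(\chi,\ 1/\chi,\ \sqrt2\chi,\ \sqrt2/\chi)^T,\quad g_0=\dots=g_3=h=1.$$

At this point, (16) gives

$$f_0^T\dot z=\frac{(1-\nu)(\chi-1/\chi)}{4\sqrt3}.\tag{18}$$

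**Lemma 3.4** *Let $\beta\in(0,1)$, and let $L$ be sufficiently large in terms of $\beta$. Then the starting point lies in $\mathcal N_\infty(\beta)$. For every $\epsilon\in(0,1/2]$, the gap can be reduced by the factor $\epsilon$ in $O(\ln(1/\epsilon))$ iterations inside $\mathcal N_\infty(\beta)$, with a constant depending only on $\beta$ and $L$.*

**Proof.** Initially, all eigenvalues of $XS$ are $1+O(\tau)$, with an absolute constant. The two eigenvalues in the first row of the table have mean 1. The four in the second row have mean greater than 1. Hence $\mu>1$.

Take $\nu=1$ and $\alpha=1$. By (16), $\dot u$, $\dot v$ and $\dot z$ are $O(\tau)$, and the new point has

$$z_1=z_2=(\chi+1/\chi)/2,\qquad z_3=z_4=(\chi+1/\chi)/\sqrt2.$$

By (4), (17) and (18), it also has $g_0=h=\mu=1$. Its other eigenvalues are $1+O(\tau^2)$, and its scalar blocks are positive for small $\tau$. So both points lie in $\mathcal N_\infty(\beta)$ when $L$ is large.

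By (16), the relations $z_1=z_2$ and $z_3=z_4$ persist in all later iterations. Consequently $f_0^T\dot z=0$, and $g_0=h=\mu$ persists as well. The recursions (4), (16) and (17) then do not involve $n$ or $N$. Thus a given sequence of pairs $(\gamma,\alpha)$ produces the same values of $u,v,z,g_i,h$ and $\mu$ for every $n\ge n_0$. These values alone decide membership in $\mathcal N_\infty(\beta)$.

It now suffices to run the $\mathcal N_\infty(\beta)$ algorithm of [6, Theorem 3.1] on the problem of order $n_0$, starting after the first step. It takes $O(n_0\ln(1/\epsilon))$ iterations, and we use its parameters for the problem of order $n$. □

**Lemma 3.5** *There is $c>0$, depending only on $L$, with the following property. Every sequence of iterations from the starting point which halves the gap and never decreases the dual objective value has length at least $cN$.*

**Proof.** The equations (16) for $\zeta:=(u,v,z)$ do not involve $n$. By (18) and continuity, there are $c_1>0$ and a closed ball $\mathcal U$ around the initial $\zeta$, both depending only on $L$, such that on $\mathcal U$

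$$v\le-\tau/2,\qquad 0<u-\tau^2v\le2,\qquad z_i>0,\qquad z_i^2-\kappa_i^2\le2,$$

and $|f_0^T\dot z|\ge c_1$ for all $\nu\in[0,1/2]$.

Consider an iteration which does not decrease the dual objective value, taken from a point with $\zeta\in\mathcal U$ and all $g_i\le2$. By (6),

$$
\begin{aligned}
0\ge\dot\varphi_D&=2L^2N\dot v+(\nu-g_0)+N\sum_{i=1}^3(\nu-g_i)+N\sum_{i=1}^4(\nu+\kappa_i^2-z_i^2)\\
&\ge2L^2N\dot v-16N.
\end{aligned}
$$

So $\dot v\le8\tau^2$. Now (16) gives $\nu\tau/2-\tau^2\le(u-\tau^2v)\dot v\le16\tau^2$, and hence

$$\nu\le34\tau\le1/2.$$

The velocity $\dot\zeta$ is bounded on $\mathcal U\times[0,1/2]$. Choose $c_2\in(0,1/2]$ so that $c_2$ times this bound is at most the radius of $\mathcal U$. By Lemma 2.1, there is a first index $K$ with $A_K\ge c_2$.

We claim that $\zeta\in\mathcal U$ and $\nu\le1/2$ in every iteration $k<K$. Suppose this holds before iteration $k$. Then the $k$th iterate has $\zeta\in\mathcal U$ by the choice of $c_2$, and $g_i\le1+A_k/2\le2$ by (17). The computation above gives $\nu_k\le1/2$, which proves the claim by induction.

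Summing (17), we see that the $K$th iterate satisfies

$$0<g_0\le1+\frac{A_K}2-Nc_1^2\sum_{k<K}\alpha_k^2\le1+\frac{A_K}2-\frac{Nc_1^2A_K^2}K.$$

Since $x^2/(1+x/2)$ increases for $x>0$, we conclude that $K\ge Nc_1^2c_2^2/2$. □

**Theorem 3.2** *For every $\beta\in(0,1)$, there are positive constants $c,c',n_0$ with the following property. For each $n\ge n_0$, there are an SDP problem of order $n$ and a starting point in $\mathcal N_\infty(\beta)$ such that*

*(a) for every $\epsilon\in(0,1/2]$, some sequence of at most $c'\ln(1/\epsilon)$ iterations inside $\mathcal N_\infty(\beta)$ reduces the gap by the factor $\epsilon$;*

*(b) every sequence of iterations which halves the gap and never decreases the dual objective value has length at least $cn$, whether or not it stays in a neighborhood.*

**Proof.** Fix $L$ as in Lemma 3.4, and apply Lemmas 3.4 and 3.5 with $N\ge n/(2n_0)$. □

## 4 A Matching Iteration Bound for a Strictly Monotone Algorithm

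We use the potential function of Tanabe [11] and of Todd and Ye [13], in the form

$$\Phi(X,S):=\sqrt n\ln\langle X,S\rangle+\psi(X,S),\qquad \psi(X,S):=n\ln\mu-\ln\det(XS).$$

The arithmetic-geometric mean inequality gives $\psi\ge0$. If $\lambda_{\min}(XS)\ge\delta\mu$, then $\psi\le n\ln(1/\delta)$.

**Strictly Monotone Potential-Reduction Algorithm**

> The input is $\epsilon\in(0,1)$ and a point $(X,S)=(X^{(0)},S^{(0)})\in\mathcal F_0$.
>
> *while* $\langle X,S\rangle>\epsilon\langle X^{(0)},S^{(0)}\rangle$ *do*
>
> 1. compute $W$, $Z$, their projections, and $\bar\gamma$ from (5);
> 2. $\omega:=\lambda_{\min}(W)$ and $\rho:=\sqrt{1+\|Z-W\|^2}$;
> 3. $\gamma:=(1/\bar\gamma+1/\sqrt n)^{-1}$ and $\alpha:=\min\{1/2,\ \omega/(20\gamma\rho)\}$;
> 4. $(X,S):=(X+\alpha d_x,S+\alpha d_s)$, with $d_x,d_s$ from (1).
>
> *end*

The idea of the analysis is that monotonicity may add a large multiple of $W$ to one of the two scaled directions. This multiple only rescales the corresponding matrix, so its effect on the determinant can be computed exactly.

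**Lemma 4.1** *Every step of the algorithm stays in $\mathcal F_0$, is strictly monotone, and decreases $\Phi$ by at least $1/50$.*

**Proof.** Strict monotonicity follows from (3), since $\gamma<\bar\gamma$. By primal-dual symmetry, we may assume that the second quotient attains the maximum in (5). Put

$$\theta:=1/\sqrt n,\qquad \ell:=1/\bar\gamma-1\ge0,\qquad R:=Z-W,\qquad B:=R_q-\ell W_q.$$

Then $1/\gamma=1+\ell+\theta$, $\langle R,W\rangle=0$ and $\langle B,W\rangle=\langle B,W_q\rangle=0$. Consequently $\langle B,R\rangle=\|B\|^2$, and so $\|B\|^2+\|R-B\|^2=\|R\|^2$. This orthogonality is also the basis of Lemma 2.2 of [6].

Define $E:=B-\theta W_q$ and $F:=R-B-\theta W_p$. Then

$$Z_q-W_q/\gamma=E,\qquad Z_p-W_p/\gamma=F-\ell W,$$

and

$$\|E\|^2+\|F\|^2\le2\|R\|^2+2\theta^2\|W\|^2=2\rho^2.\tag{19}$$

Since $E+F=R-\theta W$ and $Z=R+W$, we also have

$$\langle Z,E+F\rangle=\rho^2-1-\sqrt n,\qquad \langle Z,E\rangle=\|B\|^2-\theta(1+\ell)\|W_q\|^2\le\rho^2.\tag{20}$$

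Let $a:=\alpha\gamma$. Then $a\ell\le1/2$, so $a':=a/(1-a\ell)$ satisfies $a\le a'\le2a$. The new point is

$$X^+=\sqrt\mu\,(1-a\ell)\,T(W+a'F),\qquad S^+=\sqrt\mu\,T^{-1}(W+aE),$$

and (4) gives $\mu^+/\mu=(1-a\ell)(1-a'\theta)$.

By (19), the squares of the eigenvalues of $a'W^{-1/2}FW^{-1/2}$ and $aW^{-1/2}EW^{-1/2}$ add up to at most $8a^2\rho^2/\omega^2\le1/50$. Hence $X^+,S^+\succ0$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and then (20), to obtain

$$
\begin{aligned}
\Delta\Phi&\le\sqrt n\ln(1-a\ell)+(n+\sqrt n)\ln(1-a'\theta)-a'\langle Z,F\rangle-a\langle Z,E\rangle+\frac{8a^2\rho^2}{\omega^2}\\
&\le-a\ell-a'\left(\sqrt n+1+\langle Z,E+F\rangle\right)+(a'-a)\langle Z,E\rangle+\frac{8a^2\rho^2}{\omega^2}\\
&\le-a\ell-a\rho^2+\frac{8a^2\rho^2}{\omega^2}.
\end{aligned}
$$

As in [5], $\omega\rho$ is bounded below. Indeed, $1/\omega-\omega$ is an eigenvalue of $R$, so

$$\omega^2\rho^2\ge\omega^2+(1-\omega^2)^2\ge3/4.$$

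Therefore $8a/\omega^2\le2/(5\omega\rho)\le1/2$, and

$$-\Delta\Phi\ge a(\ell+\rho^2/2).$$

If $a=\omega/(20\rho)$, the right-hand side is at least $\omega\rho/40\ge\sqrt3/80>1/50$. Otherwise $a=\gamma/2\ge1/(4+2\ell)$, and the right-hand side is at least $(\ell+1/2)/(4+2\ell)\ge1/8$. □

**Theorem 4.1** *Suppose that neither objective function is constant. From any $(X^{(0)},S^{(0)})\in\mathcal F_0$, the algorithm is strictly monotone and stops after at most*

$$\left\lceil50\left(\psi(X^{(0)},S^{(0)})+\sqrt n\ln(1/\epsilon)\right)\right\rceil$$

*iterations.*

**Proof.** Lemma 4.1 and $\psi\ge0$ give $\sqrt n\ln(\mu_k/\mu_0)\le\psi(X^{(0)},S^{(0)})-k/50$. □

**Remark 4.1** *The linear dependence on $\psi$ is best possible. In Theorem 3.1, take $\epsilon=1/2$ and $\eta=r\le216^{-2}$. The initial value of $\psi$ is at most $(4N+2)\ln(1/r^2)\le12N\ln(1/r)$, while the lower bound is at least $(N/864)\ln(1/r)$.*

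*The separation in Theorem 3.1 also persists at higher accuracies. After its two iterations $\psi=0$, so a further reduction by any factor $\epsilon'$ takes at most $\lceil50\sqrt n\ln(1/\epsilon')\rceil$ iterations, independently of $r$.*

We can now determine the price of monotonicity. For a problem and a starting point, let $K_{\rm all}$ be the least number of iterations, in the sense of Definition 2.1, which halve the gap. Let $K_{\rm mon}$ be the least number of strictly monotone iterations which do so. Define $\Pi(n,\delta)$ as the supremum of $K_{\rm mon}/K_{\rm all}$ over all problems of order $n$ with nonconstant objective functions and all starting points in $\mathcal N_\infty^-(1-\delta)$.

**Theorem 4.2** *Fix $\delta_0\in(0,1)$. For all $n\ge7$ and $0<\delta\le\delta_0$,*

$$\Pi(n,\delta)=\Theta\left(n\ln(1/\delta)\right),$$

*with constants depending only on $\delta_0$.*

**Proof.** Theorem 4.1 and $K_{\rm all}\ge1$ give

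$$\Pi(n,\delta)\le\left\lceil50\left(n\ln(1/\delta)+\sqrt n\ln2\right)\right\rceil,$$

which is the upper bound.

For $\delta\le216^{-4}$, apply Theorem 3.1 with $\epsilon=1/2$, $r=\eta=\sqrt\delta$ and $N=\lfloor(n-3)/4\rfloor\ge n/10$. We obtain $K_{\rm all}\le2$ and

$$K_{\rm mon}\ge\frac n{4320}\ln\frac1{216\sqrt\delta}\ge\frac n{17280}\ln\frac1\delta.$$

For $216^{-4}<\delta\le\delta_0$, the factor $\ln(1/\delta)$ is bounded, so it suffices to show that $\Pi(n,\delta)=\Omega(n)$. We have $\mathcal N_\infty(1-\delta_0)\subseteq\mathcal N_\infty^-(1-\delta)$. Hence Theorem 3.2, with $\beta=1-\delta_0$ and $\epsilon=1/2$, gives the claim for $n\ge n_0$. For $n<n_0$, we use $\Pi(n,\delta)\ge1$. □

## 5 Concluding Remarks

Strict monotonicity is compatible with the usual potential-reduction bound from every interior starting point. On individual problems, however, it can turn two iterations into a number proportional to the initial value of $\psi$. The loss comes from forbidding a centering step which temporarily worsens one objective value. By Theorem 3.1, tolerating a small fixed relative increase of the dual error, such as $0.1\%$, still leaves a lower bound of order $n$. In applications which only need valid bounds, it may therefore be much cheaper to record the best objective values found so far and leave the iterates unrestricted.

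Our lower bounds use one step size in both spaces, and they cover the Monteiro-Zhang directions. They do not cover separate primal and dual step sizes, higher-order corrections, or the full family of scalings in Definition 2.1 of [6]. They also rely on $2\times2$ blocks, so they do not determine the price of monotonicity for LP.
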